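\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\hfill$\Box$\vspace{1ex}}
\def\real{\mathbb{R}}

\begin{document}

\title{The price of the angle safeguard in Newton-type descent methods: \\ Lower bounds under complete information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{abstract}
A Hessian-free method of Song and Vicente recovers a model of the Newton direction and turns it until its cosine with the negative gradient equals a fixed $\eta=\cos\theta\in(0,1)$. We determine how far such a method can be improved if every step must stay within the angle~$\theta$ of the negative gradient and every iterate must stay in the initial level set. The method may know the objective completely. Worst cases are taken over all dimensions.

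The best reduction of the gradient norm that can be guaranteed in $k$ steps is exactly $\eta^k$, both for strictly convex quadratics and for smooth convex functions bounded below. On quadratics it is attained by an inexact Newton method based on MINRES. For fixed~$\theta$ and quadratics of condition number~$\kappa$, order $\log\kappa$ steps are needed to halve the optimality gap, and the same order suffices to reach the minimizer. The coefficient of $\log\kappa$ is asymptotic to $1/(2\log(1/\eta))$ as $\eta\to0$ and to $(4/\pi^2)\log(1/\theta)$ as $\theta\to0$. By contrast, meeting the angle test with combinations of the exact Newton direction and the gradient takes at least order $\sqrt{\kappa}$ steps under a fixed Armijo condition.
\end{abstract}

\begin{center}
\textbf{Keywords:} Angle Condition, Newton Direction, Hessian-Vector Products, Lower Bounds, MINRES.
\end{center}
}

\section{Introduction}

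Suppose that a continuously differentiable function $f:\real^n\to\real$ is to be minimized by a method with iterates $x_k$, gradients $g_k=\nabla f(x_k)$, and steps $s_k=x_{k+1}-x_k$. Fix $\theta\in(0,\pi/2)$ and let $\eta=\cos\theta$. We call the sequence of iterates \emph{admissible} if, for every $k$, it passes the angle test
\begin{equation}\label{angle}
-g_k^\top s_k \;\ge\; \eta\,\|g_k\|\,\|s_k\|
\end{equation}
and satisfies
\begin{equation}\label{level}
f(x_k)\;\le\; f(x_0).
\end{equation}
Condition~(\ref{level}) holds for all monotone line searches and for the usual nonmonotone ones. In particular it follows from~(\ref{angle}) and the Armijo condition
\begin{equation}\label{armijo}
f(x_{k+1})\;\le\; f(x_k)+c_1\,g_k^\top s_k, \qquad c_1\in(0,1).
\end{equation}
We ask how fast the best admissible sequence can be.

\subsection{Literature review}

Song and Vicente~\cite{SV} proposed to save Hessian-vector products by combining them with interpolation. Their second method recovers a model~$d^N$ of the Newton direction and, apart from restarts, needs one new product per iteration. Their analysis bounds the error in~$d^N$. The algorithm in \cite[Section~3.3]{SV} searches along
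\begin{equation}\label{blend}
d\;=\;d^N-\beta\,\nabla f(x), \qquad \mbox{with $\beta$ chosen so that } \cos(d,-\nabla f(x))=\eta,
\end{equation}
and uses $\eta=0.95$. Similar combinations were studied by Shi~\cite{Shi} and by di~Serafino, Toraldo, and Viola~\cite{dSTV}. The latter prove global convergence, and local quadratic convergence when the threshold is small enough.

The test~(\ref{angle}) is a classical tool for global convergence~\cite[Section~3.2]{NW}, and the effect of the \emph{worst} direction that passes it is known. Let
\[
\sigma=\sin\theta, \qquad K=\frac{1+\sigma}{1-\sigma}=\frac{(1+\sigma)^2}{\eta^2}.
\]
For smooth strongly convex functions of condition number~$\kappa$, de~Klerk, Glineur, and Taylor~\cite{dKGT} showed that an exact line search multiplies the optimality gap by at most $((K\kappa-1)/(K\kappa+1))^2$, and that this is attained. Uschmajew and Vandereycken~\cite{UV} treat such directions as gradients in a metric of condition number~$K$. These results do not limit a method that chooses its directions well.

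Lower bounds that apply to well-designed methods usually rest on missing information. This is the case for second-order oracles~\cite{ASS} and for the recent bounds on solving linear systems from matrix-vector products~\cite{DEM,Shamir}. Such arguments say nothing once a quadratic objective is known. We are not aware of earlier lower bounds for the best sequence satisfying (\ref{angle})--(\ref{level}).

\subsection{The contribution of the paper}

A better recovery can at most reveal all of~$f$. We therefore grant the method this knowledge and measure the cost of the safeguard alone. There are three results.

First, the best guaranteed value of $\|g_k\|/\|g_0\|$ on convex functions bounded below is exactly~$\eta^k$ (Corollary~\ref{cor:rate}). The lower bound comes from quadratics in $k+1$ variables. On quadratics the value is attained with Hessian-vector products only, because MINRES stopped at relative residual~$\eta$ passes~(\ref{angle}) with the same~$\eta$.

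Second, for fixed~$\theta$ the number of admissible steps needed on quadratics is of order $\log\kappa$, whether the goal is to halve the optimality gap or to reach the minimizer (Theorem~\ref{th:log}). We find the coefficient of $\log\kappa$ asymptotically at both ends of the range of~$\theta$. For narrow cones it is $(4/\pi^2+o(1))\log(1/\theta)$ (Theorem~\ref{th:narrow}), which is much smaller than the order $1/\theta$ given by the standard eigenvalue modification of the Hessian.

Third, the rule~(\ref{blend}) is exponentially slower than this optimum, even when $d^N$ is exact. For fixed $\eta$ and $c_1$ it can need order~$\sqrt\kappa$ iterations, however the Armijo stepsizes are chosen (Theorem~\ref{th:span}). It can need order~$\kappa$ iterations in two variables if a rejected unit step is followed by exact minimization along the line (Theorem~\ref{th:zigzag}).

These results occupy Sections~\ref{sec:rate}, \ref{sec:kappa}, and~\ref{sec:blend}, and Section~\ref{sec:final} lists what remains open. Norms are Euclidean, $\|u\|_H^2=u^\top Hu$, logarithms are natural, and $x_{k,i}$ is the $i$th component of~$x_k$. After a translation, a \emph{quadratic} always means $f(x)=\frac12x^\top Hx$ with $H$ symmetric positive definite. Thus $f$ is the optimality gap, $g=Hx$, and the Newton direction is~$-x$.

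\section{Gradient reduction under the angle test}\label{sec:rate}

\subsection{The lower bound}

In the example below the gradient components decrease geometrically, with ratio slightly below~$\eta$, while the distances to be covered increase rapidly. A step that is long on the scale of one coordinate must be nearly orthogonal to that coordinate and the earlier ones, or it leaves the level set. The remaining coordinates carry too little of the gradient for such a step to pass the test.

\begin{theorem}\label{th:lower}
Let $m\ge0$ be an integer, let $\delta\in(0,1)$, and set
\[
\rho=\frac{1-\delta}{1+2\delta}\,\eta,\qquad \nu=\frac{300}{\delta^4},\qquad R=\frac{\nu}{\rho^2}.
\]
There are a quadratic in $m+1$ variables with condition number $R^m$ and a point $x_0\neq0$ such that every admissible sequence satisfies, for $k=0,\ldots,m$,
\[
\|g_k\|\;\ge\;(1-\delta)\rho^k\|g_0\|, \qquad f(x_k)\;\ge\;(1-\delta)^2(1-1/\nu)f(x_0).
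\]
\end{theorem}

\begin{proof}
Number the coordinates $0,\ldots,m$ and let $H$ be diagonal with entries $\lambda_i=R^{-i}$. Define $x_0$ by $g_{0,i}=\rho^i\sqrt{1-\rho^2}$ for $i<m$ and $g_{0,m}=\rho^m$. If $Q_j$ is the projector onto the coordinates $i\ge j$, then
\[
\|Q_jg_0\|=\rho^j, \qquad \lambda_ix_{0,i}^2\le\nu^i,
\]
with equality in the second relation for $i=m$. Put $\ell_k=(\rho R)^k$, so that $\lambda_k\ell_k=\rho^k$ and $\rho^k\ell_k=\nu^k$. We prove by induction that
\begin{equation}\label{trap}
\|x_k-x_0\|\;\le\;\delta\ell_k, \qquad k=0,\ldots,m.
\end{equation}
The case $k=0$ is trivial. Since $\|Q_j(g_k-g_0)\|\le\lambda_j\|x_k-x_0\|$, inequality~(\ref{trap}) at~$k$ gives
\begin{equation}\label{tails}
\|g_k\|\ge\|Q_kg_k\|\ge(1-\delta)\rho^k \quad\mbox{and, if $k<m$,}\quad \|Q_{k+1}g_k\|\le(1+\delta)\rho^{k+1}.
\end{equation}

Suppose that (\ref{trap}) holds at $k<m$ and fails at $k+1$. The segment from $x_k$ to $x_{k+1}$ contains a point~$y$ with $\|y-x_0\|=\delta\ell_{k+1}$. By convexity $f(y)\le f(x_0)$. The step $s=y-x_k$ passes the test at~$x_k$, and $\|s\|\ge\delta(\ell_{k+1}-\ell_k)\ge\delta\ell_{k+1}/2$.

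Let $E(z)=\sum_{i\le k}\lambda_iz_i^2$. The convex function $2f-E$ has gradient $2Q_{k+1}g_0$ at~$x_0$. Hence $f(z)\le f(x_0)$ implies
\[
E(z)\;\le\;E(x_0)+2\rho^{k+1}\|z-x_0\|\;\le\;2\nu^k+2\rho^{k+1}\|z-x_0\|.
\]
In particular $E(x_k)\le4\nu^k$ and $E(y)\le4\nu^{k+1}$. The coordinates $i\le k$ therefore contribute to $-g_k^\top s$ the amount
\[
\sum_{i\le k}\lambda_ix_{k,i}(x_{k,i}-y_i)\;\le\;E(x_k)+\sqrt{E(x_k)E(y)}\;\le\;8\nu^{k+1/2}.
\]
The angle test and~(\ref{tails}) now yield
\[
\eta(1-\delta)\rho^k\|s\|\;\le\;8\nu^{k+1/2}+(1+\delta)\rho^{k+1}\|s\|.
\]
As $\eta(1-\delta)=(1+2\delta)\rho$, we obtain $\frac12\delta^2\nu^{k+1}\le\delta\rho^{k+1}\|s\|\le8\nu^{k+1/2}$. This says $\nu\le256/\delta^4$, a contradiction. So (\ref{trap}) holds, and (\ref{tails}) gives the first claim.

Finally, $x_{0,m}=\ell_m$, so (\ref{trap}) gives $x_{k,m}\ge(1-\delta)\ell_m$ and $2f(x_k)\ge(1-\delta)^2\nu^m$. The second claim follows from $2f(x_0)\le\nu^m/(1-1/\nu)$.
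\end{proof}

\subsection{Steps that attain the bound}

Two familiar steps match Theorem~\ref{th:lower} when their parameters are tied to~$\eta$. One is the proximal step~\cite{Rock}. The other is the inexact Newton step~\cite{DES} computed by MINRES~\cite{PS}, whose $j$th iterate $d_j$ minimizes $\|g+Hd\|$ over $\mathcal{K}_j=\mathrm{span}\{g,Hg,\ldots,H^{j-1}g\}$, with $d_0=0$. The orthogonality relations and the decrease estimate for MINRES used below are known; see Liu and Roosta~\cite{LR}. We add the consequence for the angle.

\begin{theorem}\label{th:steps}
Let $g=\nabla f(x)\ne0$.

(i) If $f$ is convex, continuously differentiable, and bounded below, some proximal step~$s$ satisfies (\ref{angle}), (\ref{armijo}) with $c_1=\eta$, and $\|\nabla f(x+s)\|=\eta\|g\|$.

(ii) If $f$ is a quadratic of condition number~$\kappa$, let $J$ be the first index with $\|g+Hd_J\|\le\eta\|g\|$. Then $s=d_J$ satisfies (\ref{angle}), (\ref{armijo}) with $c_1=1/2$, and $\|\nabla f(x+s)\|\le\eta\|g\|$. Moreover $J\le\lceil\frac12\sqrt\kappa\log(2/\eta)\rceil$.
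\end{theorem}

\begin{proof}
(i) For $\mu>0$ let $s$ minimize $f(x+s)+\frac\mu2\|s\|^2$. It depends continuously on~$\mu$ and satisfies $g^+:=\nabla f(x+s)=-\mu s$ and $\mu\|s\|^2\le2(f(x)-\inf f)$. Thus $g^+\to0$ as $\mu\to0$, and $g^+\to g$ as $\mu\to\infty$. Choose $\mu$ with $\|g^+\|=\eta\|g\|$. Both conditions then follow from convexity:
\[
-g^\top s\;\ge\;f(x)-f(x+s)\;\ge\;-(g^+)^\top s\;=\;\eta\|g\|\|s\|\;\ge\;-\eta\,g^\top s.
\]

(ii) The residual $r_j=g+Hd_j$ lies in $\mathcal{K}_{j+1}$ and is orthogonal to $H\mathcal{K}_j$. Hence $r_i^\top Hr_j=0$ for $i<j$, and $r_i^\top r_j=\|r_j\|^2$ for $i\le j$. The nonzero vectors $r_0=g,\ldots,r_{J-1}$ are thus an $H$-orthogonal basis of~$\mathcal{K}_J$. Writing $-d_J=\sum_{i<J}a_ir_i$, we find
\[
a_i\,r_i^\top Hr_i\;=\;r_i^\top(g-r_J)\;=\;\|r_i\|^2-\|r_J\|^2\;>\;0.
\]
Since $\|r_i\|>\eta\|g\|$ for $i<J$,
\[
-g^\top d_J\;=\;\sum_{i<J}a_i\|r_i\|^2\;\ge\;\eta\|g\|\sum_{i<J}a_i\|r_i\|\;\ge\;\eta\|g\|\|d_J\|.
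\]
Also $d_J^\top Hd_J=-g^\top d_J-\|r_J\|^2\sum_ia_i\le-g^\top d_J$, which gives~(\ref{armijo}) with $c_1=1/2$. The new gradient is~$r_J$, and the bound on~$J$ follows from the Chebyshev estimate $\|r_j\|\le2e^{-2j/\sqrt\kappa}\|g\|$.
\end{proof}

Iterating these steps, and taking $m=k$ and $\delta\to0$ in Theorem~\ref{th:lower}, we obtain the exact value.

\begin{corollary}\label{cor:rate}
For every $\eta\in(0,1)$ and $k\ge0$,
\[
\sup_{f,\;x_0:\;g_0\neq0}\quad\inf_{\mathrm{admissible\ sequences}}\quad\frac{\|g_k\|}{\|g_0\|}\;=\;\eta^k,
\]
whether $f$ ranges over the quadratics in $k+1$ variables or over all convex continuously differentiable functions bounded below, in all dimensions.
\end{corollary}

\section{Dependence on the condition number}\label{sec:kappa}

For $\epsilon\in[0,1/2]$, let $T_\epsilon(\kappa,\theta)$ be the least~$k$ with the following property: for every quadratic of condition number at most~$\kappa$, in any dimension, and every~$x_0$, some admissible sequence has $f(x_k)\le\epsilon f(x_0)$. Thus $T_{1/2}\le T_\epsilon\le T_0$. Define
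\[
\underline{c}(\theta)=\liminf_{\kappa\to\infty}\frac{T_{1/2}(\kappa,\theta)}{\log\kappa},\qquad
\overline{c}(\theta)=\limsup_{\kappa\to\infty}\frac{T_0(\kappa,\theta)}{\log\kappa}.
\]

\subsection{Bounds for every angle}

We will verify the test through the implication
\begin{equation}\label{ball}
\|as+g\|\le\sigma\|g\|\ \mbox{ for some } a>0 \quad\Longrightarrow\quad -g^\top s\ge\eta\|g\|\|s\|.
\end{equation}
Indeed, the hypothesis gives $-2a\,g^\top s\ge a^2\|s\|^2+\eta^2\|g\|^2\ge2a\eta\|s\|\|g\|$.

Call an eigenvalue of~$H$ \emph{active} if the current gradient has a nonzero component in its eigenspace. A step $s=-\varphi(H)g$ multiplies the component at~$\lambda$ by $1-\lambda\varphi(\lambda)$. The next upper bound uses the standard device of raising the small eigenvalues of the Hessian~\cite[Section~3.4]{NW}.

\begin{theorem}\label{th:log}
For all $\theta\in(0,\pi/2)$ and $\kappa>1$,
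\[
\frac{\log\kappa}{\log(307200/\eta^2)}\;<\;T_{1/2}(\kappa,\theta)\;\le\;T_0(\kappa,\theta)\;\le\;\left\lceil\frac{\log\kappa}{\log K}\right\rceil.
\]
In particular, $\underline{c}(\theta)$ and $\overline{c}(\theta)$ are positive and finite, and both equal $(1+o(1))/(2\log(1/\eta))$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:lower} with $\delta=1/4$, so that $R=307200/\eta^2$, and with $m=\lfloor\log\kappa/\log R\rfloor$. Since $\frac9{16}(1-1/\nu)>\frac12$, we get $T_{1/2}\ge m+1$.

For the upper bound, let $\Lambda$ be the largest active eigenvalue and take $\varphi(\lambda)=1/\max\{\lambda,\Lambda/K\}$. On the active eigenvalues, $(1-\sigma)\Lambda\varphi(\lambda)\in[1-\sigma,1+\sigma]$, so (\ref{ball}) applies. As $0<\lambda\varphi(\lambda)\le1$, the step decreases~$f$. It removes all components with $\lambda\ge\Lambda/K$ and activates no eigenvalue. After $k$ such steps with $K^k\ge\kappa$, no active eigenvalue is left.
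\end{proof}

The upper bound depends only on the ratio of the extreme active eigenvalues, and we will use it in that form.

\begin{remark}
The lower bound fails without~(\ref{level}). Scale $H$ so that its largest eigenvalue is~$1$, with unit eigenvector~$v$ and $v^\top g_0\ge0$. Let $\Pi$ be the spectral projector for the eigenvalues up to $\sigma^2/4$. A long enough step along $-(g_0+\sigma\|g_0\|v)$ gives $|v^\top x_1|\ge\frac\sigma2\|x_1\|>0$, and hence $\|\Pi g_1\|\le\frac\sigma2|v^\top g_1|$. A long enough step along $-g_1$ then gives $\|\Pi x_2\|\le\sigma|v^\top x_2|\le\sigma\|g_2\|$. The step $-g_2-(I-H)\Pi x_2$ leaves only active eigenvalues in $(\sigma^2/4,1]$. All three steps pass the test by~(\ref{ball}). So $3+\lceil\log(4/\sigma^2)/\log K\rceil$ steps reach the minimizer, whatever $\kappa$ is.
\end{remark}

\subsection{The sharp constant for narrow cones}

As $\theta\to0$, Theorem~\ref{th:log} only places the coefficient of $\log\kappa$ between a constant and about $1/(2\theta)$. Neither bound has the right order.

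\begin{theorem}\label{th:narrow}
As $\theta\to0$, both $\underline{c}(\theta)$ and $\overline{c}(\theta)$ equal $\left(\dfrac4{\pi^2}+o(1)\right)\log\dfrac1\theta$.
\end{theorem}

The constant comes from the function $h(t)=\max\{0,-\log|1-t|\}$, $t>0$. A gradient step with stepsize~$\alpha$ damps the component at~$\lambda$ by $e^{-h(\alpha\lambda)}$ if $\alpha\lambda\le2$, and
\begin{equation}\label{integral}
\int_0^\infty h(t)\,\frac{dt}t\;=\;\int_0^1\frac{-\log(1-t)}t\,dt+\int_0^1\frac{-\log t}{1+t}\,dt\;=\;\frac{\pi^2}6+\frac{\pi^2}{12}\;=\;\frac{\pi^2}4.
\end{equation}
The idea is that a component must be damped to relative size about~$\theta$ before the freedom in the cone can remove it, and that this must happen over a range of length $\log\kappa$ in $\log\lambda$.

\vspace{1ex}
\begin{proof}[Proof of the lower bound]
Fix $\theta\le\pi/4$. Below, $C$ denotes positive absolute constants. Let $L=\log\kappa\ge1$, $n=\lceil L^2\rceil$, and $\Delta=L/n\le1/L$. Take $H$ diagonal, with
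\[
\lambda_i=e^{i\Delta},\qquad x_{0,i}=\Delta^{1/2}\lambda_i^{-3/4},\qquad i=0,\ldots,n-1.
\]
Summing geometric series gives $1/C\le f(x_0)\le C$ and, for all $\Lambda>0$ and $a\in\{1/6,1/2\}$,
\begin{equation}\label{geom}
\sum_{\lambda_i\le\Lambda}\Delta\lambda_i^a\le C\Lambda^a,\qquad \sum_{\lambda_i>\Lambda}\Delta\lambda_i^{-a}\le C\Lambda^{-a}.
\end{equation}
Consider a shortest admissible sequence with $f(x_T)\le f(x_0)/2$. Then $T\le T_{1/2}(\kappa,\theta)$, and $s_k,g_k\ne0$ for $k<T$. Write $s_k=-\alpha_kg_k+e_k$ with $e_k$ orthogonal to~$g_k$. By~(\ref{angle}),
\[
\alpha_k\|g_k\|\ge\eta\|s_k\|>0,\qquad \|e_k\|\le\sigma\|s_k\|.
\]

\emph{Step 1: the lengths of the steps.} Let $u_j=x_j-x_0$. Splitting the coordinates at~$\Lambda$ and using~(\ref{geom}), we have $|g_0^\top u|\le C(\Lambda^{1/4}\|u\|+\Lambda^{-1/4}\|u\|_H)$ for every~$u$. Optimizing in~$\Lambda$ gives $|g_0^\top u|\le C\|u\|^{1/2}\|u\|_H^{1/2}$. Condition~(\ref{level}) reads $\|u_j\|_H^2\le-2g_0^\top u_j$, and so
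\[
\|u_j\|_H^2+|g_0^\top u_j|\;\le\;C\|u_j\|^{2/3}.
\]
Put $D_k=\max_{j\le k+1}\|u_j\|$ and $w_k=\sum_{j\le k}\sqrt{\alpha_j}$. For $j\le k<T$,
\[
\eta^2\|s_j\|^2\;\le\;\alpha_j^2\|g_j\|^2\;=\;-\alpha_j(g_0+Hu_j)^\top(u_{j+1}-u_j)\;\le\;C\alpha_jD_k^{2/3}.
\]
Hence $D_k\le\sum_{j\le k}\|s_j\|\le Cw_kD_k^{1/3}$, that is, $D_k^{2/3}\le Cw_k$. Since also $f(x_0)/2\le f(x_0)-f(x_T)\le|g_0^\top u_T|$, we conclude that
\begin{equation}\label{lengths}
\|s_k\|^2\le C\alpha_kw_k, \qquad w_{T-1}\ge1/C.
\end{equation}

\emph{Step 2: grouping the steps.} Let $r(k)$ be the least integer~$r$ with $4^r\ge\max_{j\le k}\alpha_j$, and let $r_*=r(T-1)$. For $r\in\mathbb{Z}$ let $n_r$ count the indices $k<T$ with $r(k)=r$, and put $M_r=\sum_{r'\le r}2^{r'-r}n_{r'}$. Then $M_r\ge n_r$ and $\sum_rM_r=2T$.

If $r(k)=r$, then $\alpha_k\le4^r$ and $w_k\le2^rM_r$. By~(\ref{lengths}), the vector $z^r$ with components $z_i^r=\sum_{k:\,r(k)=r}|e_{k,i}|$ satisfies $\|z^r\|\le C\sigma\,8^{r/2}M_r^{3/2}$. Either $z^r=0$ or $M_r\ge1$, so
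\begin{equation}\label{groups}
\sum_r4^{-3r/8}\|z^r\|^{1/2}\;\le\;C\sigma^{1/2}T.
\end{equation}
Moreover, $1/C\le w_{T-1}\le2^{r_*}T$ and $\|x_T\|\le\|x_T\|_H\le C$. Thus
\begin{equation}\label{last}
4^{-3r_*/8}\|x_T\|^{1/2}\;\le\;CT^{3/4}.
\end{equation}

\emph{Step 3: the damping that is needed.} Let $\mathcal{I}$ be the set of indices~$i$ with $|\log(\alpha_k\lambda_i)|\ge\Delta$ for all $k<T$. Each $k$ excludes at most two indices, so $L'=\Delta|\mathcal{I}|$ lies in $[L-2T/L,L]$. Define
\[
p_k(\lambda)=\prod_{j\le k}(1-\alpha_j\lambda),\qquad \Phi(\lambda)=\sum_{k<T}h(\alpha_k\lambda).
\]
For $t>0$, $t\neq1$, we have $|1-t|=e^{-h(t)}\max\{1,t-1\}$ and $\max\{1,t-1\}\ge(1+t)/3$. Use the last inequality for the largest $\alpha_j$ with $j\le k$, which exceeds $4^{r(k)-1}$. This gives
\[
|p_k(\lambda_i)|\;\ge\;\tfrac1{12}\,e^{-\Phi(\lambda_i)}\,(1+4^{r(k)}\lambda_i),\qquad i\in\mathcal{I}.
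\]
Dividing $x_{k+1,i}=(1-\alpha_k\lambda_i)x_{k,i}+e_{k,i}$ by $p_k(\lambda_i)$ and summing over~$k$, we get
\[
x_{0,i}\;=\;\frac{x_{T,i}}{p_{T-1}(\lambda_i)}-\sum_{k<T}\frac{e_{k,i}}{p_k(\lambda_i)}.
\]
Consequently, for $i\in\mathcal{I}$,
\begin{equation}\label{pointwise}
e^{-\Phi(\lambda_i)}\;\le\;\frac{12\,|x_{T,i}|}{x_{0,i}(1+4^{r_*}\lambda_i)}+\sum_r\frac{12\,z_i^r}{x_{0,i}(1+4^r\lambda_i)}.
\end{equation}
For any vector~$z$ and any $A>0$, H\"older's inequality and~(\ref{geom}) with $\Lambda=1/A$ show that
\[
\sum_i\Delta\left(\frac{|z_i|}{x_{0,i}(1+A\lambda_i)}\right)^{1/2}
\le\;\|z\|^{1/2}\left(\sum_i\frac{\Delta\lambda_i^{1/2}}{(1+A\lambda_i)^{2/3}}\right)^{3/4}
\le\;CA^{-3/8}\|z\|^{1/2}.
\]
Take square roots in~(\ref{pointwise}), use subadditivity of the square root, and apply this estimate to each term. With (\ref{groups}) and~(\ref{last}) we obtain
\begin{equation}\label{needed}
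\sum_{i\in\mathcal{I}}\Delta\,e^{-\Phi(\lambda_i)/2}\;\le\;C\,(T^{3/4}+\sigma^{1/2}T).
\end{equation}

\emph{Step 4: the damping that is available.} The function $\tau\mapsto h(e^\tau)$ is nondecreasing for $\tau<0$ and nonincreasing for $\tau>0$. Fix~$k$. For $i\in\mathcal{I}$, the number $\Delta h(\alpha_k\lambda_i)$ is at most the integral of this function over the interval of length~$\Delta$ that runs from $\log(\alpha_k\lambda_i)$ towards~$0$. These intervals do not overlap, so (\ref{integral}) gives $\sum_{i\in\mathcal{I}}\Delta\Phi(\lambda_i)\le\pi^2T/4$.

By Theorem~\ref{th:log}, $T_{1/2}/L$ is bounded as $\kappa\to\infty$, and so $L'/L\to1$. For large~$\kappa$, Jensen's inequality and~(\ref{needed}) yield
\[
L'\exp\left(-\frac{\pi^2T}{8L'}\right)\;\le\;C\,(T^{3/4}+\sigma^{1/2}T).
\]
This remains true when $T$ is increased to~$T_{1/2}$. Divide by~$L$ and let $\kappa\to\infty$ along a sequence that realizes $\underline{c}=\underline{c}(\theta)$. We get $e^{-\pi^2\underline{c}/8}\le C\sigma^{1/2}\underline{c}$, or
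\[
\frac{\pi^2}4\,\underline{c}+2\log\underline{c}\;\ge\;\log\frac1\sigma-C.
\]
Hence $\underline{c}(\theta)\ge(4/\pi^2-o(1))\log(1/\theta)$.
\end{proof}

For the upper bound we sweep through the spectrum from the top. Damping is useful only relative to the current gradient, which shrinks as well. A preliminary step will limit how much it can shrink.

\vspace{1ex}
\begin{proof}[Proof of the upper bound]
Fix $q\in(1,3/2]$ and an integer $J\ge1$. Let $h_i$ be the minimum of~$h$ on $[2q^{-i-1},2q^{-i}]$, and put $W=\sum_{i=0}^Jh_i>0$. Assume $\sigma\le1/(8(J+1))$ and set $m=\lceil\log(1/\sigma)/W\rceil$.

Scale $H$ so that its spectrum lies in $[1,\kappa]$, and assume $g_0\neq0$. With $\Lambda_j=\kappa q^{-j}$ and $P=\lfloor\log\kappa/\log q\rfloor+1$, the bands $B_j=(\Lambda_{j+1},\Lambda_j]$, $0\le j<P$, cover the spectrum. Let $\Pi_j$ be their spectral projectors. Every step below has the form $-\varphi(H)g$ with $0\le\lambda\varphi(\lambda)\le2$ on the active eigenvalues. Therefore no spectral component of the gradient ever grows, and (\ref{level}) holds.

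\emph{The preliminary step.} Let $b=\sigma\|g_0\|/(2\kappa\sqrt P)$, and let $j_*$ be the largest index with $\|\Pi_{j_*}g_0\|\ge b$. Take $\varphi(\lambda)=1/\lambda$ for $\lambda\le\Lambda_{j_*+1}$ and $\varphi(\lambda)=1/(2\kappa)$ otherwise. Then $\|2\kappa s+g_0\|\le2\kappa\sqrt P\,b=\sigma\|g_0\|$, so the step passes the test. After it, all active eigenvalues exceed $\Lambda_{j_*+1}$, and $\|\Pi_{j_*}g\|\ge b/2$.

\emph{The phases.} For $j=0,1,\ldots$, as long as $\Lambda_j\ge\Lambda_{j_*}/\sigma$, perform the following phase. At its start no active eigenvalue exceeds~$\Lambda_j$.
\begin{enumerate}
\item[(a)] Take $m$ steps $-2g/\Lambda_j$.
\item[(b)] While $\|\Pi_jg\|>\sigma\|g\|$, take the step $-g/\Lambda_j$. Let $m_j$ be the number of these steps.
\item[(c)] Take one step with $\varphi(\lambda)=1/\lambda$ on~$B_j$ and $\varphi(\lambda)=1/\Lambda_j$ elsewhere.
\end{enumerate}
Step~(c) removes the band~$B_j$. It passes the test because $\|\Lambda_js+g\|\le(q-1)\|\Pi_jg\|\le\sigma\|g\|$. Every step of a phase multiplies the components in $B_{j_*}$ by at least $1-2\sigma\ge e^{-4\sigma}>1/e$. A step of~(b) multiplies those in~$B_j$ by at most $1-1/q<1/e$. Hence (b) terminates.

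\emph{Counting.} Let $S$ be the total number of steps in the phases. Let $G_j$ and $G_{j+1}$ be the gradient norms at the start and at the end of phase~$j$. The band $B_{j_*}$ keeps all these norms at or above $\frac b2e^{-4\sigma S}$, so
\[
\Gamma\;:=\;\sum_j\log\frac{G_j}{G_{j+1}}\;\le\;\log\frac{4\kappa\sqrt P}\sigma+4\sigma S.
\]
Part~(a) of phase $j-i$ multiplies $\|\Pi_jg\|$ by at most $e^{-mh_i}$. For $j\ge J$ we thus have $\|\Pi_jg\|\le\sigma G_{j-J}$ at the end of part~(a) of phase~$j$. If $m_j\ge1$, then just before the last step of~(b),
\[
\sigma G_{j+1}\;\le\;\sigma\|g\|\;<\;\|\Pi_jg\|\;\le\;e^{1-m_j}\sigma G_{j-J}.
\]
So $m_j\le1+\log(G_{j-J}/G_{j+1})$, and this also holds if $m_j=0$. For $j<J$ the same argument, starting from $\|\Pi_jg\|\le G_0$, gives $m_j\le1+\log(1/\sigma)+\log(G_0/G_{j+1})$. Summing over the phases,
\[
S\;\le\;(m+2)P+J\log(1/\sigma)+(J+1)\Gamma.
\]

After the phases, the active eigenvalues lie in $(\Lambda_{j_*}/q,\Lambda_{j_*}/\sigma)$. By Theorem~\ref{th:log}, a number of further steps independent of~$\kappa$ reaches the minimizer. Therefore
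\[
\overline{c}(\theta)\;\le\;\frac{(m+2)/\log q+J+1}{1-4\sigma(J+1)},
\qquad
\limsup_{\theta\to0}\frac{\overline{c}(\theta)}{\log(1/\theta)}\;\le\;\frac1{W\log q}.
\]
The number $W\log q$ is a lower Riemann sum for~(\ref{integral}) in the variable $\log t$. By Fatou's lemma it tends to $\pi^2/4$ as $q\to1$ and $J\log q\to\infty$. Since $\underline{c}\le\overline{c}$, the theorem follows.
\end{proof}

\section{Combinations of the Newton direction and the gradient}\label{sec:blend}

We now compare the method of~\cite[Section~3.3]{SV} with these optima. Given sample points $y^\ell$ and vectors $z^\ell$, $\ell=1,\ldots,n$, it finds $d^N$ from
\[
(z^\ell)^\top d^N\;=\;f(x)-f(y^\ell)+\tfrac12(y^\ell-x)^\top z^\ell.
\]
Each $z^\ell$ is either the product $\nabla^2f(x)(y^\ell-x)$ or an earlier vector corrected by $\nabla f(x_{prev})-\nabla f(x)$. On a quadratic both equal $H(y^\ell-x)$, and the right-hand side equals $-g^\top(y^\ell-x)$. So $d^N$ is the exact Newton direction whenever the system is nonsingular, and the slowness shown below owes nothing to recovery errors.

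\subsection{Arbitrary Armijo stepsizes}

The next result allows any choice of~$\beta$ and of the stepsize. Its spectrum is a Chebyshev construction of the kind used by Nemirovsky~\cite{Nem}. The difference from the classical setting is that the search space here contains the minimizer.

\begin{theorem}\label{th:span}
Let $N\ge0$ be an integer with $2N+1\le c_1\eta\sqrt\kappa/8$. There are a quadratic in $N+2$ variables with condition number~$\kappa$ and a point~$x_0$ such that $f(x_k)>f(x_0)/2$ along every sequence whose steps satisfy (\ref{angle}) and~(\ref{armijo}) and lie in
\[
\mathrm{span}\{H^{j}g_0:\ -1\le j\le N-1\}.
\]
In particular, if each step satisfies (\ref{angle}) and~(\ref{armijo}) and is a linear combination of the current Newton direction and gradient, more than $N$ steps are needed to halve~$f$.
\end{theorem}

\begin{proof}
For $j=0,\ldots,N$ let $t_j=\cos(j\pi/(2N+1))>0$ and $\lambda_j=1+(\kappa-1)t_j^2\ge\kappa t_j^2$. Lagrange interpolation gives $p(1)=\sum_jl_jp(\lambda_j)$ for all polynomials~$p$ of degree at most~$N$. The $l_j$ alternate in sign, because all nodes exceed~$1$.

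Let $\mathcal{C}$ be the Chebyshev polynomial of degree $2N+1$, and define $\hat p$ by $\hat p(1+(\kappa-1)t^2)=\mathcal{C}(t)/t$. Then $\hat p(\lambda_j)=(-1)^j/t_j$ and $|\hat p(1)|=2N+1$. Hence the weights $\omega_j=|l_j|/((2N+1)t_j)$ sum to one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cheb}
p(1)^2\;\le\;(2N+1)^2\sum_j\omega_jt_j^2\,p(\lambda_j)^2\;\le\;\frac{(2N+1)^2}\kappa\sum_j\omega_j\lambda_j\,p(\lambda_j)^2.
\end{equation}

Take $H=\mathrm{diag}(\lambda_0,\ldots,\lambda_N,1)$ and $x_0=(\sqrt{\omega_0/\lambda_0},\ldots,\sqrt{\omega_N/\lambda_N},2)$, so that $f(x_0)=2.5$. Every iterate has the form $p(H)x_0$ with $\deg p\le N$, and its last coordinate is $2p(1)$. If that coordinate is at least~$1.6$, then (\ref{cheb}) gives
\[
\|g_k\|\;\ge\;\frac{0.8\sqrt\kappa}{2N+1}\;\ge\;\frac{6.4}{c_1\eta}.
\]
To halve~$f$, the last coordinate must fall below~$1.6$, since $1.6^2>2.5$. If this first happens at index~$T$, then
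\[
2.5\;\ge\;f(x_0)-f(x_T)\;\ge\;c_1\eta\sum_{k<T}\|g_k\|\|s_k\|\;\ge\;6.4\cdot0.4\;=\;2.56,
\]
a contradiction. For the last claim, steps in $\mathrm{span}\{x_k,Hx_k\}$ keep $x_k$ in $\mathrm{span}\{x_0,\ldots,H^kx_0\}$. So the first $N$ steps lie in the stated space.
\end{proof}

For comparison, the MINRES steps of Theorem~\ref{th:steps} give $f(x_k)\le\kappa\eta^{2k}f(x_0)$. For fixed~$\eta$ they halve~$f$ in $\mathcal{O}(\log\kappa)$ iterations and $\mathcal{O}(\sqrt\kappa\log\kappa)$ Hessian-vector products. For fixed $c_1\le1/2$, Theorem~\ref{th:span} thus shows that supplying the exact Newton direction to a safeguarded Krylov method saves at most a logarithmic factor in its worst-case number of products and gradients.

\subsection{Stepsizes obtained by interpolation}

The line search in~\cite{SV} tries the unit step and then uses polynomial interpolation, which is exact on a quadratic. We model it as follows: accept the unit step if it satisfies~(\ref{armijo}), and otherwise move to the minimizer along the line. The next example adapts \cite[Example~5.2]{dKGT}, where the direction is turned away from the Newton direction. Turning it towards the Newton direction also produces a zigzag.

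\begin{theorem}\label{th:zigzag}
Let $\kappa\ge3K$, $H=\mathrm{diag}(1,\kappa)$, and $x_0=(1,\sqrt K/\kappa)$. With exact~$d^N$ and the line search just described, the rule~(\ref{blend}) gives
\[
\|g_k\|\;=\;\left(\frac{\kappa-K}{\kappa+K}\right)^k\|g_0\|,\qquad k\ge0.
\]
\end{theorem}

\begin{proof}
By homogeneity it suffices to consider one iteration from $g=(1,\pm\sqrt K)$. For $\beta=(1-K/\kappa)/(K-1)>0$ we have
\[
d^N-\beta g\;=\;-(1+\beta)\,(1,\pm1/\sqrt K).
\]
Its cosine with $-g$ is $2\sqrt K/(1+K)=\eta$. The cosine is strictly increasing in~$\beta$, so this is the direction~(\ref{blend}), and $d^N$ itself fails the test.

The step $-a(1,\pm1/\sqrt K)$ changes $f$ by $-2a+\frac12a^2(1+\kappa/K)$, which is least at $a_*=2K/(\kappa+K)$. Since $1+\beta>1\ge2a_*$, the unit step increases~$f$ and is rejected. The step with $a=a_*$ produces the gradient $\frac{\kappa-K}{\kappa+K}(1,\mp\sqrt K)$.
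\end{proof}

For $\eta=0.95$ one has $K\approx1.908$. With $\kappa=10^6$, the example needs about three million iterations to reduce the gradient norm by a factor of $10^{5}$. Under the same test, and on every quadratic with this condition number, the MINRES steps need at most $225$ iterations, and the steps of Theorem~\ref{th:log} reach the minimizer in at most~$22$.

\section{Final remarks}\label{sec:final}

Our results concern the safeguarded algorithm of~\cite{SV} and do not affect the recovery error bounds proved there. They show that, on ill-conditioned quadratics, the large possible gain in iterations lies in changing how the angle test is met. Going beyond the rate~$\eta^k$ or the order $\log\kappa$ in the worst case requires relaxing (\ref{angle}) or~(\ref{level}), for instance through a decreasing threshold as in the implementation of~\cite{dSTV}.

The upper bounds of Section~\ref{sec:kappa} use the spectral decomposition of~$H$ and exact arithmetic. They establish sharpness and are not proposed as Hessian-free algorithms. We have not determined whether $\underline{c}(\theta)=\overline{c}(\theta)$ at a fixed angle, nor the value of either constant there. The lower bounds cover exact line searches, but the matching upper bounds choose their own stepsizes, so the optimum under an exact line search also remains open.

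\end{document}
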